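# The Cost of Local Minima in Thresholding Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A thresholding neural network (TNN) learns its thresholds by descending the mean square error (MSE). This risk is unimodal for soft thresholding in Gaussian noise, but in other settings it can have many local minima. We determine how much can be lost by accepting the one with the smallest threshold. All results concern the exact MSE, and the upper bounds hold for every signal of every length. For hard thresholding in white Gaussian noise, with blocks of any fixed size, the worst-case loss is exactly a factor of 2. The best of the first $m$ local minima is optimal up to a relative error that is exponentially small in $m$. In the scalar case, the worst such error lies between $2\cdot16^{-m}$ and $2.3(e/4)^m$. For soft thresholding in Student noise with $\nu>2$ degrees of freedom, the worst-case factor is exactly $\nu/(\nu-2)$ for every $m$. For the smooth soft-thresholding activation of the TNN in Gaussian noise, it is at least $3/2$ for every $m$.**

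***Index Terms*—Gauss quadrature, hard thresholding, heavy-tailed noise, local minima, mean square error (MSE), thresholding neural network (TNN).**

## I. Introduction

The TNN of Zhang [1] applies an orthogonal transform to a noisy signal and thresholds the coefficients. The threshold of each channel is adjusted by gradient steps. The justification for this local search is [1, Theorem 1]: for soft thresholding in Gaussian noise, the MSE has at most one stationary point, and that point is a minimum. The corresponding quasi-convexity result also underlies the tuning of approximate message passing [2, Lemma 4.5].

Outside this case the picture is incomplete. Hard thresholding often has the smaller optimal risk, but [1] regards it as less practical because its risk has many local minima. The same paper leaves non-Gaussian noise open, and expects uniqueness to persist for a smoothed soft threshold.

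Related work addresses other aspects of the problem. Oracle inequalities compare a prescribed threshold with an ideal risk, in Gaussian [3] and non-Gaussian [4] noise. The hard-thresholding risk can be estimated consistently and then scanned over a range of thresholds [5]. Failure of quasi-convexity has been studied for cross-validated ridge regression [6]. We know of no earlier bound on the loss of a *locally* optimal threshold when unimodality fails.

Some local minima are arbitrarily bad (Section VI-C). However, thresholds are ordered, and a network started near the identity map meets the local minima in increasing order. This suggests three questions.

1) How far from optimal can the first local minimum be?
2) How much is gained by examining the first $m$?
3) How do the answers depend on the noise and the activation function?

For hard thresholding in Gaussian noise, we show that the first answer is a factor of 2 and that the excess decays exponentially in $m$. For soft thresholding in Student noise, the factor is $\nu/(\nu-2)$ and does not decay at all.

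Section II defines the cost of local minima. Sections III and IV treat hard and soft thresholding. Section V derives guarantees for learning algorithms, Section VI gives examples, and Section VII concludes. The theorems are proved in the appendices.

## II. The Thresholding Risk and Its Local Minima

### A. Noise Models and Thresholding Functions

The MSE of a TNN is a sum over channels with separate thresholds, so a factor valid for each channel is valid for the network. In one channel we observe $y_i=x_i+n_i$, $i=1,\dots,N$, where the signal is deterministic and not identically zero. The risk is

$$J(t)=\sum_{i=1}^N E|\eta(y_i,t)-x_i|^2,\qquad J(\infty)=\sum_{i=1}^N|x_i|^2. \tag{1}$$

Only the marginal law of the noise coefficients matters. We consider three models.

**(H)** The coefficients lie in $\mathbb R^k$, the noise is $N(0,I_k)$, and $\eta_h(y,t)=y\,1\{|y|>t\}$. Here $k=1$ is ordinary hard thresholding, $k=2$ covers complex coefficients, and general $k$ is block thresholding [7].

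**(S)** The coefficients are scalar and $\eta_s(y,t)=\operatorname{sgn}(y)(|y|-t)_+$. The noise density is

$$p=V^{-(\nu+1)},\qquad V:\mathbb R\to(0,\infty)\text{ even and convex},\quad \nu>2. \tag{2}$$

Such densities belong to Borell's convexity classes [8]. Student noise with $\nu$ degrees of freedom has $V(u)\propto\sqrt{1+u^2/\nu}$.

**(Z)** The coefficients are scalar and the noise is $N(0,1)$. The activation is the smooth function of [1], with a fixed $\lambda>0$:

$$\eta_{st}(y,t)=y+\tfrac12\Big(\sqrt{(y-t)^2+\lambda}-\sqrt{(y+t)^2+\lambda}\Big). \tag{3}$$

Other Gaussian noise levels reduce to these by scaling.

### B. The Cost of Local Minima

The risk is continuous on $[0,\infty]$. Let $J_*$ be its minimum. In (H), in (Z), and in (S) with Student noise, $J$ is real-analytic and nonconstant on $[0,\infty)$. Its local minima can therefore be listed in increasing order as $\tau_1,\tau_2,\dots$. The endpoint $0$ is allowed, and a finite list is continued with $\infty$. The risk decreases on $[0,\tau_1]$.

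Define $D_m$ as the least constant such that

$$\min_{1\le i\le m}J(\tau_i)\le D_m\,J_* \tag{4}$$

for all $N$ and all signals. For soft thresholding in Gaussian noise, [1, Theorem 1] gives $D_1=1$.

## III. Hard Thresholding in Gaussian Noise

### A. The First Local Minimum

Let $r(t,v)$ be the risk of one block with energy $|x|^2=v$. Thus $r(0,v)=k$ and $r(\infty,v)=v$.

*Theorem 1:* Consider model (H) with any $k\ge1$. For each $t>0$ there is a unique $v_t>0$ such that $(\partial_t r)(t,v_t)=0$. Put $C(t)=r(t,v_t)/v_t$. There is a finite $\Omega(t)$, depending only on $t$ and $k$, such that every signal satisfies

$$J(t)\le C(t)\,J(s)+\Omega(t)\,(-J'(t))_+,\qquad t\le s\le\infty. \tag{5}$$

For no $t$ can $C(t)$ be replaced by a smaller constant. The function $C$ decreases strictly from $C(0)=2$ to $C(\infty)=1$, these values being limits. Moreover,

$$D_1=2.$$

The proof is in Appendix A, where (18) gives $\Omega$ explicitly.

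*Remarks:*

1) In particular, $J(\tau_1)\le C(\tau_1)J_*$. The position at which learning stops thus certifies its quality. For $k=1$, a first local minimum beyond three noise standard deviations is within 5% of optimal.

2) Equality in (5) holds for a single block of energy $v_t$ with $s=\infty$. In that example $t$ is a local maximum. We do not claim that $C(\tau_1)$ is sharp for a prescribed $\tau_1>0$. Our examples approaching $D_1=2$ have $\tau_1=0$.

### B. Subsequent Local Minima

Let $v_1,\dots,v_m$ and $w_1,\dots,w_m$ be the nodes and weights of the $m$-point Gauss rule for the density $v^{k/2-1}e^{-v}/\Gamma(k/2)$. Put

$$G_m=\frac{k\sum_h w_he^{v_h/2}}{\sum_h w_hv_he^{v_h/2}}. \tag{6}$$

*Theorem 2:* In model (H), suppose that $J'$ has at least $\ell\ge1$ distinct zeros in $(0,t]$. Then

$$J(t)\le\Big[1+e^{k/4}(e/4)^{\ell/2-1}\Big]J(s),\qquad t\le s\le\infty. \tag{7}$$

Furthermore, $G_m\le D_m\le1+e^{k/4}(e/4)^{m-3/2}$ for every $m\ge1$. For $k=1$,

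$$1+2\cdot16^{-m}\le D_m\le1+2.3\,(e/4)^m. \tag{8}$$

The proof is in Appendix B.

*Remarks:*

1) The bound (7) depends on the number of stationary points already passed, and not on their positions. A risk that has oscillated many times has little room left to fall.

2) The Gauss rule appears because an $N(0,I_k)$ prior on the signal makes the average hard-thresholding risk constant in $t$. Our examples imitate this prior by matching moments, a standard device for Gaussian mixtures [9]. For $k=1$, $G_1=2$ and $G_2\approx1.109$.

3) For $k=1$, $J'(t)$ has the sign of the derivative of $\sum_{i,\pm}e^{x_i^2/2}e^{-(t\pm2x_i)^2/4}$. Counting local minima is therefore a problem about the modes of a Gaussian mixture, of the kind studied in [10]. Theorem 2 controls their values.

## IV. Soft Thresholding

### A. Heavy-Tailed Noise

*Theorem 3:* In model (S), put $\omega(t)=E(n-t)_+^2\big/\big(2E(n-t)_+\big)$. For every signal and every finite $t\ge0$,

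$$J(t)\le\frac{\nu}{\nu-2}\,J(s)+\omega(t)\,(-J'(t))_+,\qquad t\le s\le\infty. \tag{9}$$

For Student noise with $\nu>2$ degrees of freedom,

$$D_m=\frac{\nu}{\nu-2}\qquad\text{for every }m\ge1.$$

The inequality is proved in Appendix C and the matching lower bound in Appendix D.

*Remarks:*

1) The proof establishes a monotonicity formula: for every signal, the function

$$J(t)+\omega(t)J'(t)+\frac{2}{\nu-2}\sum_i x_i^2\,P(|y_i|\le t) \tag{10}$$

is nondecreasing in $t$.

2) The Gaussian density, like every positive even log-concave density, satisfies (2) for all $\nu$. Letting $\nu\to\infty$ in (9) recovers the quasi-convexity found in [1], [2].

### B. The Smooth Activation Function

*Theorem 4:* In model (Z), $D_m\ge3/2$ for every $\lambda>0$ and every $m\ge1$.

The proof is in Appendix D. Thus the expectation in [1, Section IV-A, Remark 4] fails, however slight the smoothing. By (8), for $m\ge4$ the worst-case cost is strictly smaller for scalar hard thresholding than for (3).

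## V. Learning Algorithms

*Corollary 1:* Consider model (H).

1) On a finite increasing grid $t_0<t_1<\cdots$ in $[0,\infty)$, stop at the first $i$ with $J(t_{i+1})\ge J(t_i)$, or at the last point if there is none. Then $J(t_i)\le C(t_i)\min_hJ(t_h)$.

2) Start from $t_0>0$ with $J'(t_0)\le0$ and iterate $t\leftarrow t-\gamma J'(t)$, where $0<\gamma\le1/\sup|J''|$. The iterates increase to a limit $\bar t\le\infty$, and $J(\bar t)\le C(\bar t)\inf_{s\ge t_0}J(s)$.

Both statements hold in model (S) with $\nu/(\nu-2)$ in place of $C$.

*Proof:* In 1), the earlier grid points have larger risk than $t_i$. If $t_i$ is not the last point, then $J$ attains its maximum over $[t_i,t_{i+1}]$ at some $t'>t_i$, and $J'(t')\ge0$. Apply (5) or (9) at $t'$.

In 2), the step size ensures that $J'\le0$ between consecutive iterates. Hence $J$ is nonincreasing on $[t_0,\bar t]$. Either $\bar t=\infty$, or $J'(\bar t)=0$ and (5) or (9) applies. ■

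The first algorithm needs no smooth activation, and the risk differences it uses can be estimated without bias from an independent noisy reference, as in [1, Theorem 2]. We do not analyze the resulting sampling error.

## VI. Examples

Throughout this section the model is (H) with $k=1$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail.

### A. Values of the Certificate

Here $v_t=x^2$, where $x>0$ solves $2x\tanh(xt)=t$, and

$$C(t)=1+x^{-2}\sum_{\pm}\Big[(t\pm x)\phi(t\pm x)+(1-x^2)\bar\Phi(t\pm x)\Big].$$

TABLE I. ROUNDED VALUES OF $C(t)$

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $C(t)$ | 2 | 1.70 | 1.228 | 1.049 | 1.010 | 1.002 |

### B. Sparse Signals

With $p_v(t)=\phi(t-x)+\phi(t+x)$ we have $\partial_tr=t^2p_v+2tp_v'$. Since $p_v'(0)=0$ and $\phi''\le\phi(0)/2$, this is at most $4\phi(0)t^2$. For $x=0$ it equals $-2\phi(0)t^2e^{-t^2/2}$. Hence, if at most a fraction $\varepsilon$ of the coefficients is nonzero,

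$$\tau_1^2\ge2\log\frac{1-\varepsilon}{2\varepsilon}.$$

Whatever the amplitudes, the first local minimum is within 23% of optimal when $\varepsilon\le0.06$, and within 5% when $\varepsilon\le0.005$.

### C. An Arbitrarily Bad Local Minimum

Take the signal $(a,b)$, so that $J(0)=2$. Fix $t_a$ with $v_{t_a}>a^2$. Beyond $t_a$, the risk of the first coefficient decreases to $a^2$, so $J\ge a^2$ there. As $b\to\infty$, $J(t_a)$ stays bounded, $J'(t_a)$ has a negative limit, and $J(b)\to\infty$. For large $b$ there is therefore a local minimum in $(t_a,b)$ with risk at least $(a^2/2)J_*$. The order in which the minima are visited is essential.

## VII. Conclusion

In Gaussian noise, local search on the exact hard-thresholding risk, started from below, loses at most a factor of 2. The worst-case excess decays exponentially with the number of local minima examined. For soft thresholding in Student noise the factor is exactly $\nu/(\nu-2)$, and examining any fixed number of minima does not improve it.

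Two constants remain undetermined. We do not know whether $D_m=G_m$ in model (H) for $m\ge2$. We also have no upper bound to accompany Theorem 4.

## Appendix A: Proof of Theorem 1

The method is a tangency argument of the kind used in moment problems [11]. We use Descartes' rule of signs [12, Part V]: a nonzero real polynomial or entire power series has no more positive zeros, counted with multiplicity, than its coefficients have sign changes.

*Step 1: Formulas for the risk.* Let $f_d$ be the chi density with $d$ degrees of freedom and let $f=f_k$. With $(a)_j$ the rising factorial, put

$$\pi_j(v)=e^{-v/2}\frac{(v/2)^j}{j!},\qquad c_j=\frac1{4^jj!\,(k/2)_j},\qquad K(u)=\sum_{j\ge0}c_ju^j.$$

The density of $|y|$ is the usual Poisson mixture

$$p_v(\rho)=\sum_j\pi_j(v)f_{k+2j}(\rho)=e^{-v/2}f(\rho)K(v\rho^2).$$

Here $K(v\rho^2)$ is the average of $e^{\langle x,y\rangle}$ over $|y|=\rho$. Hence $E(\langle x,y\rangle\mid|y|=\rho)=A(v\rho^2)$, where $A(u)=2uK'(u)/K(u)$. Setting a block to zero changes the loss by $2\langle x,y\rangle-|y|^2$. Using $2(j+1)c_{j+1}=c_j/(k+2j)$, we obtain

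$$\begin{aligned}\partial_tr(t,v)&=[2A(vt^2)-t^2]\,p_v(t)\\&=e^{-v/2}t^2f(t)\sum_jc_j(vt^2)^j\Big(\frac{2v}{k+2j}-1\Big)\\&=\sum_j\pi_j(v)\,(2v-k-2j)\,f_{k+2j+2}(t).\end{aligned} \tag{11}$$

Let $M$ be a random integer with $P(M=j)=c_ju^j/K(u)$. Then $u\,\partial_uEg(M)=\operatorname{Cov}(M,g(M))$, and

$$A=2EM,\qquad uA'=2\operatorname{Var}M,\qquad A/u=E\,(k+2M)^{-1}. \tag{12}$$

Thus $A$ increases strictly from $0$ to $\infty$, while $A/u$ decreases strictly from $1/k$ to $0$. The equation $2A(u)=t^2$ has a unique solution, and $v_t=u/t^2=u/(2A(u))$ increases strictly from $k/2$ to $\infty$.

The sign of $\partial_tr(t,v)$ is that of $v-v_t$. So $r(\cdot,v)$ either decreases, or increases and then decreases. In particular,

$$r(t,v)\ge\min(k,v),\qquad C(t)>1. \tag{13}$$

Define the linear functional

$$S_t[q]=\int_0^t(\rho^2-k)qf\,d\rho+2tf(t)q(t)+k\int_t^\infty qf\,d\rho,$$

keeping only the first term when $t=\infty$. Since $(tf)'=(k-t^2)f$,

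$$\partial_tS_t[q]=f(t)\,[2tq'(t)-t^2q(t)].$$

Comparing with (11) and with the value at $t=0$ gives

$$r(t,v)=e^{-v/2}S_t[K(v\rho^2)]. \tag{14}$$

This is Stein's risk formula with a jump term (compare [5, Lemma 1]).

*Step 2: A positivity lemma.* For $0<t<s\le\infty$, $C\ge1$ and $\omega\ge0$, put

$$W(v)=C\,r(s,v)-r(t,v)-\omega\,\partial_tr(t,v). \tag{15}$$

*Lemma 1:* If $W(0)\ge0$ and $W(v_1)=W'(v_1)=0$ for some $v_1>0$, then $W\ge0$ on $[0,\infty)$.

*Proof:* Let $\mathcal L=CS_s-S_t-\omega\,\partial_tS_t$. By (14), $e^{v/2}W(v)=\sum_jc_jb_jv^j$ with $b_j=\mathcal L[\rho^{2j}]$. If $q(t)=0$, then

$$\begin{aligned}\mathcal L[q]={}&(C-1)\int_0^t(\rho^2-k)qf+\int_t^s[C(\rho^2-k)-k]\,qf\\&+2Csf(s)q(s)+(C-1)k\int_s^\infty qf-2\omega tf(t)q'(t).\end{aligned} \tag{16}$$

The third and fourth terms are absent when $s=\infty$.

Let $\rho_-=\min(t,\sqrt k)$, and let $\rho_+$ be the point of $[t,s]$ nearest to $\sqrt{k+k/C}$. Suppose that a polynomial $q$ equals $(\rho-\rho_-)(\rho-t)(\rho-\rho_+)$ times a polynomial that is positive on $(0,\infty)$. Then every integrand in (16) is nonnegative, $q(s)\ge0$, and $q'(t)\le0$. The second integral is strictly positive. Hence $\mathcal L[q]>0$.

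Given integers $0=j_0<j_1<j_2<j_3$, there is a nonzero $q=\sum_{i=0}^3\gamma_i\rho^{2j_i}$ divisible by this cubic, since divisibility imposes three linear conditions. By Descartes' rule, the $\gamma_i$ are nonzero and alternate in sign, and $q$ has no further positive zeros. Normalize so that their signs are $(-,+,-,+)$. Then

$$\sum_i\gamma_ib_{j_i}=\mathcal L[q]>0.$$

Because $b_0=W(0)\ge0$, the signs of $(b_{j_1},b_{j_2},b_{j_3})$ cannot be $(-,+,-)$.

Unless $W\equiv0$, the multiple zero $v_1$ forces at least two sign changes in $(b_j)$. The nonzero $b_j$ therefore form exactly three runs, with signs $+,-,+$. So $W$ is positive just to the right of $0$, and its only positive zero is $v_1$, of multiplicity exactly two. ■

*Step 3: The case $s=\infty$.* Write $d=k+2j$ and $P_d=\int_t^\infty f_d$. By (14) and integration by parts,

$$r(t,v)=\sum_j\pi_jg_j,\qquad g_j=2j(1-P_d)+kP_d+tf_d(t).$$

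Differentiating the Poisson weights gives $v\,\partial_vr=\sum_{j\ge1}\pi_j\,j(g_j-g_{j-1})$. For $j\ge1$ we have $P_d-P_{d-2}=f_d(t)/t$ and $t^2f_{d-2}(t)=(d-2)f_d(t)$, so

$$g_j-g_{j-1}=2(1-P_d)+(t^2-4j+4)f_d(t)/t.$$

Put $P=P(|y|>t)$, $p=p_v(t)$ and $u=vt^2$. It follows that

$$r-v\,\partial_vr=kP+\frac pt\,E\big[(M-1)(4M-t^2)\big].$$

Now set $v=v_t$, so that $4EM=t^2$. The expectation becomes $\beta:=4\operatorname{Var}M=2uA'(u)$. Since $A/u$ decreases, $0<\beta\le2A=t^2$. Together with (11), this gives, at $v=v_t$,

$$r-v\,\partial_vr=kP+\beta p/t,\qquad v\,\partial_v\partial_tr=\beta p. \tag{17}$$

In (15) take $s=\infty$, $C=C(t)$ and $\omega=\Omega(t)$, where

$$\Omega(t)=\frac1t+\frac{kP}{\beta p}. \tag{18}$$

Then $W(v_t)=0$ by the definition of $C(t)$, and $W'(v_t)=0$ by (17). Also $r(t,0)=kP_k+tf(t)$ and $\partial_tr(t,0)=-t^2f(t)$, so

$$W(0)=kf(t)\Big(\frac{t^2}{\beta}\cdot\frac Pp-\frac{P_k}{f(t)}\Big)\ge0.$$

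Here we used $\beta\le t^2$ and $P/p\ge P_k/f(t)$, the latter because $K$ increases. Lemma 1 yields

$$r(t,v)+\Omega(t)\,\partial_tr(t,v)\le C(t)\,v\qquad\text{for all }v\ge0. \tag{19}$$

*Step 4: Finite $s>t$.* Keep $C=C(t)$. For $v\le v_t$, the function $r(\cdot,v)$ decreases strictly on $[t,\infty)$, so $r(s,v)>v$. By (19), the choice $\omega=\Omega(t)$ makes $W\ge0$ on $[0,v_t]$. Let $\omega$ be the least number in $[0,\Omega(t)]$ with this property. Note that $W(v_t)>0$, whatever $\omega$ is.

We claim that $W\ge0$ everywhere. Suppose that $W(v_2)<0$ for some $v_2>v_t$. A zero of $W$ in $(0,v_t)$ would be multiple, which Lemma 1 excludes. Hence $W>0$ on $(0,v_t]$, and minimality gives $\omega=0$ or $W(0)=0$.

Consider $H(\tau)=r(\tau,v_2)+\theta\,r(\tau,0)$. If $\omega=0$, take $\theta=0$. Otherwise choose $\theta>0$ so that $H'(t)=0$. In both cases $H'(t)\ge0$ and

$$CH(s)-H(t)=W(v_2)+\theta W(0)<0.$$

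By (19), $H(t)\le CH(\infty)$. Therefore $H(s)<\min\{H(t),H(\infty)\}$, and there are $t<s_1<s<s_2$ with $H'(s_1)<0<H'(s_2)$. Since $H'(t)\ge0$ and $H'$ is eventually negative, $H'$ has at least three positive zeros.

However, by (11), $H'(\tau)/(\tau^2f(\tau))$ is an entire series in $\tau^2$ whose coefficients change sign at most once after the constant term. It has at most two positive zeros. This contradiction proves the claim. Summing $W(|x_i|^2)\ge0$ over $i$ gives (5).

*Step 5: The remaining assertions.* A single block of energy $v_t$ gives equality in (5) at $s=\infty$. By (17),

$$C'(t)=-\frac{r-v\,\partial_vr}{v_t^2}\,\frac{dv_t}{dt},$$

so $C$ decreases strictly. As $t\to0$, $C(t)\to k/(k/2)=2$. Since $r\le v+k$, we have $C(t)\to1$ as $t\to\infty$.

If $0<\tau_1<\infty$, apply (5) at $\tau_1$. If $\tau_1=0$, then $J'>0$ just to the right of $0$, and we let $t\downarrow0$ in (5). If $\tau_1=\infty$, it is optimal. Thus $D_1\le2$.

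Finally, a single block with $v>k/2$ has $\tau_1=0$ and $J(0)/J(\infty)=k/v$. Letting $v\downarrow k/2$ gives $D_1\ge2$. ■

## Appendix B: Proof of Theorem 2

*Upper bound.* Suppose that a real entire function $F(z)=\sum_ja_jz^j$ vanishes at $0<z_1<\dots<z_\ell$. Let $L_j$ be the polynomial of degree less than $\ell$ that interpolates $z^j$ at these points. The interpolant of $F$ is zero, so

$$F(z)=\sum_{j\ge\ell}a_j\,[z^j-L_j(z)].$$

All divided differences of $z^j$ at positive points are nonnegative. Newton's interpolation formula and its remainder therefore give $0\le L_j(z)\le z^j$ for $z\ge z_\ell$. Hence

$$F(z)\le\sum_{j\ge\ell}(a_j)_+z^j,\qquad z\ge z_\ell.$$

Apply this to $F(\rho^2)=-J'(\rho)/(\rho^2f(\rho))$. By (11), for $\rho\ge t$,

$$-J'(\rho)\le\sum_i\sum_{j\ge\ell}\pi_j(|x_i|^2)\,(k+2j-2|x_i|^2)_+\,f_{k+2j+2}(\rho). \tag{20}$$

With $a=k+2j-2v$, we have the identity

$$\pi_j(v)\,a_+=\frac{e^{-v}v^j}{j!}\;e^{k/4}\Big(\frac e4\Big)^{j/2}a_+e^{-a/4}.$$

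Now $a_+e^{-a/4}\le4/e$. Also, by (13),

$$\sum_{j\ge1}e^{-v}v^j/j!\le\min(1,v)\le r(s,v).$$

Integrating (20) over $[t,s]$, where each chi density has mass at most one, proves (7).

Suppose that none of $\tau_1,\dots,\tau_m$ is optimal. Then $\tau_m<\infty$, and a global minimizer $s$ lies beyond it. The maximum of $J$ over $[\tau_m,s]$ is attained at an interior point $t$. The derivative vanishes at $t$, at $\tau_2,\dots,\tau_m$, and between each two consecutive minima. So (7) applies with $\ell=2m-1$. Since $J(\tau_m)\le J(t)$, the upper bound on $D_m$ follows. For $k=1$, note that $e^{1/4}(4/e)^{3/2}<2.3$.

*Lower bound.* We use the standard properties of the Gauss rule [13]. Its nodes are distinct and positive, its weights are positive, and it is exact through degree $2m-1$. It underestimates every higher moment, and the error for $v^{2m}$ is $m!\,(k/2)_m$.

For any positive nodes and weights, consider the weighted risk $J=\sum_hw_he^{v_h/2}r(\cdot,v_h)$. By (11), $J'(t)=t^2f(t)F(t^2)$, where now

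$$F(z)=\sum_j(\alpha_{j+1}-\alpha_j)\frac{(z/4)^j}{j!},\qquad\alpha_j=\frac{\sum_hw_hv_h^j}{(k/2)_j}.$$

Put $\ell=2m-1$. For the Gauss rule, $\alpha_0=\dots=\alpha_\ell=1>\alpha_{\ell+1}$. Thus $F(z)=-\kappa z^\ell+O(z^{\ell+1})$ with $\kappa>0$.

The map from nodes and weights to $(\alpha_0,\dots,\alpha_\ell)$ is locally invertible, because its Jacobian is a confluent Vandermonde matrix up to nonzero row and column factors. For small $\delta>0$ we can therefore perturb the rule so that the resulting $F_\delta$ has the same coefficients of order less than $\ell$ as $-\kappa\prod_{i=1}^\ell(z-i\delta)$. As $\delta\to0$, the perturbed rule tends to the Gauss rule, and

$$\delta^{-\ell}F_\delta(\delta z)\to-\kappa\prod_{i=1}^\ell(z-i)$$

locally uniformly. So for small $\delta$, the values of $F_\delta$ at $0,\frac32\delta,\frac52\delta,\dots,(\ell+\frac12)\delta$ alternate in sign, beginning with a positive value. Hence $J$ has at least $m$ local minima in $[0,\sqrt{\ell\delta}\,]$, including $0$.

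These finitely many strict signs persist when the masses $w_he^{v_h/2}$ are replaced by sufficiently close rationals. Clearing denominators produces an actual signal. As $\delta\to0$, the ratio $\min_{i\le m}J(\tau_i)/J(\infty)$ tends to the value of $J(0)/J(\infty)$ for the Gauss rule, which is $G_m$. Thus $D_m\ge G_m$.

Let $k=1$. The function

$$(v-1)e^{v/2}=\sum_j\frac{(2j-1)v^j}{2^jj!}$$

has integral zero against the gamma density. Keeping only the quadrature error of the term $j=2m$ gives

$$\sum_hw_h(1-v_h)e^{v_h/2}\ge\frac{(4m-1)\,m!\,(1/2)_m}{4^m(2m)!}=\frac{4m-1}{16^m}.$$

The denominator in (6) is at most the corresponding integral, which equals $\sqrt2$. Hence $G_m-1\ge(3/\sqrt2)16^{-m}\ge2\cdot16^{-m}$. ■

## Appendix C: Proof of the Upper Bound in Theorem 3

The Gaussian proof in [1] rests on the positivity of $J''+tJ'$ at unit noise level. We use an analogous combination and control its negative part.

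Put $Q(u)=P(n>u)$, $G(u)=E(n-u)_+$ and $H(u)=E(n-u)_+^2$. The function $V$ grows at least linearly, so $p(u)=O(|u|^{-\nu-1})$. This justifies the limits and integrations by parts below. The risk of a coefficient $x$ is $x^2+R(t,x)+R(t,-x)$, where, with $u=t-x$,

$$R=H(u)-2xG(u),\qquad\partial_tR=2xQ(u)-2G(u),\qquad\partial_t^2R=2Q(u)-2xp(u).$$

Fix $t\ge0$, and put $c=Q(t)/G(t)$ and $L=(\nu-1)/c$. We first show that, for all real $u$,

$$\Psi(u):=Q(u)-cG(u)+(t-u)[cQ(u)-p(u)]+\frac{(t-u)^2}{L}p(u)\ge0. \tag{21}$$

The function $\Psi$ is locally Lipschitz, with $\Psi(t)=\Psi(\infty)=0$ and $\Psi(-\infty)=1+ct>0$. Set $u_0=t-L$. Almost everywhere, $\Psi'(u)=(u-t)B(u)/L$, where

$$B=(\nu+1)p+(u-u_0)p'=(\nu+1)\frac pV\,T,\qquad T(u)=V(u)+(u_0-u)V'(u).$$

Take $V'$ to be the right derivative. The number $T(u)$ is the height at $u_0$ of the tangent to $V$ at $u$. By convexity, $T$ is nondecreasing up to $u_0$ and nonincreasing afterwards, and $T(u_0)>0$. So $\{T\ge0\}$ is an interval containing $u_0$.

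This interval also contains $t$. Otherwise $\Psi$ would decrease strictly on $[t,\infty)$, contradicting $\Psi(t)=\Psi(\infty)$. On each of $(-\infty,t]$ and $[t,\infty)$, therefore, $\Psi$ is first nondecreasing and then nonincreasing, where either part may be absent. Its end values are nonnegative, which proves (21).

Next put $z=u-t$. We have $\int_t^\infty zB\,du=L[\Psi(\infty)-\Psi(t)]=0$. Either $B=0$ almost everywhere on $(t,\infty)$, or $B$ passes from nonnegative to negative at some $z=z_*$. In the second case $\int z^2B=\int z(z-z_*)B\le0$. In either case, integration by parts gives

$$0\ge\int_t^\infty z^2B\,du=(\nu-2)H(t)-2LG(t).$$

That is, $\omega(t)\le L/(\nu-2)$.

Since $\omega=H/(2G)$ satisfies $\omega'=-1+c\,\omega$, (21) yields

$$\partial_t(R+\omega\,\partial_tR)=\omega\,(\partial_t^2R+c\,\partial_tR)\ge-\frac{2\omega}{L}x^2p(t-x)\ge-\frac{2}{\nu-2}x^2p(t-x).$$

Summing over $x=\pm x_i$ shows that (10) is nondecreasing.

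By continuity, it suffices to prove (9) for finite $s$, and we may assume $J(s)<J(t)$. Let $s'$ minimize $J$ over $[t,s]$. Then $s'>t$ and $J'(s')\le0$. Also $\sum_ix_i^2P(|y_i|\le s')\le J(s')$, because the loss equals $x_i^2$ on that event. Comparing (10) at $t$ and at $s'$ gives

$$J(t)+\omega(t)J'(t)\le\Big(1+\frac2{\nu-2}\Big)J(s')\le\frac{\nu}{\nu-2}J(s).$$

This proves (9), and hence $D_m\le D_1\le\nu/(\nu-2)$ for Student noise. ■

## Appendix D: Proof of the Lower Bounds in Theorems 3 and 4

In both models, the pure-noise risk $r_0(t)=E\,\eta(n,t)^2$ is nonincreasing and satisfies

$$r_0(t)\sim a\,t^{-\alpha}\qquad(t\to\infty) \tag{22}$$

for some $a,\alpha>0$. For Student noise, $r_0=2H$ and $\alpha=\nu-2$.

In model (Z), $\partial_y\eta_{st}=U(t-y)+U(t+y)$, where $U(u)=\frac12(1-u/\sqrt{u^2+\lambda})$. The function $U$ is positive and decreasing, so $r_0$ decreases and $|\eta_{st}|\le|y|$. For $u>0$ we have $U(u)\le\lambda/(4u^2)$, with asymptotic equality as $u\to\infty$. Hence $t^2\eta_{st}(y,t)\to\lambda y/2$. Treating $|y|\le t/2$ and $|y|>t/2$ separately gives $t^2|\eta_{st}|\le2\lambda|y|+4|y|^3$. Dominated convergence proves (22) with $\alpha=4$.

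It therefore suffices to show that $D_m\ge1+2/\alpha$.

In both models, $|\eta(x+n,t)-\eta_s(x,t)|$ is at most $|n|$ plus a constant. So the square root of the risk of a coefficient $x\ge0$ equals $\min(t,x)+O(1)$, uniformly in $t$ and $x$.

Fix $q>1$ and put $\sigma_i=q^{2i-2}$ and $\xi_i=q^{2i-1}$. Define $\mu_1,\dots,\mu_m>0$ by $\mu_i+\dots+\mu_m=\sigma_i^{-\alpha-2}$. For large $X$, take a signal with $\lfloor X\mu_i\rfloor$ coefficients equal to $X\xi_i$, for $i=1,\dots,m$, together with $\lfloor2X^{3+\alpha}/(\alpha a)\rfloor$ zeros. For every $\delta>0$,

$$X^{-3}J(X\tau)\to I(\tau):=\frac2\alpha\tau^{-\alpha}+\sum_{i=1}^m\mu_i\min(\tau,\xi_i)^2$$

uniformly on $[\delta,\infty]$ as $X\to\infty$.

On $(\xi_{i-1},\xi_i)$ we have $I'(\tau)=2\tau(\sigma_i^{-\alpha-2}-\tau^{-\alpha-2})$. So $I(\sigma_i)$ is strictly smaller than the values of $I$ at both ends of this interval. For large $X$, the risk thus has a local minimum in each interval $(X\xi_{i-1},X\xi_i)$, and $\tau_m\le X\xi_m$.

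Since $\sum_i\mu_i=1$, we have $I\ge1+2/\alpha$ on $(0,1]$ and $I\ge1+(2/\alpha)\xi_m^{-\alpha}$ on $[1,\xi_m]$. Also $I(\infty)\le\xi_m^2$. On $[0,\delta]$, the zero coefficients alone contribute at least $(2/\alpha)\delta^{-\alpha}-o(1)$ to $X^{-3}J(X\tau)$, which exceeds these lower bounds when $\delta$ is small. Consequently,

$$D_m\ge\frac{1+(2/\alpha)\,\xi_m^{-\alpha}}{\xi_m^2}.$$

Letting $q\downarrow1$ completes the proof. ■
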